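# WHEN IS ORTHOGONALIZED ZEROTH-ORDER DESCENT OPTIMAL? SHARP CONSTANTS AND THE VALUE OF ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonalized zeroth-order (ZO) methods apply the matrix sign to a gradient estimate built from Gaussian probes. For an $m\times r$ gradient with $r/m\to\beta$, their one-step descent certificate contains a Marchenko–Pastur factor $\mu_\beta^2<1$. We ask whether any other use of the same $q$ queries avoids this factor. When $q\ll m$, a nonadaptive Clifford design removes it. When $q\gg m$, but the queries remain too few to resolve the gradient, no nonadaptive design improves it, so Gaussian probes followed by the matrix sign are asymptotically minimax. In this second regime, two adaptive rounds do strictly better, $k$ rounds come within $O(1/k)$ of the unrestricted optimum, and no fixed number of rounds reaches it. For square matrices, adaptivity is worth exactly a factor $9\pi^2/64$. The impossibility results rest on a nonasymptotic extremal property of the Marchenko–Pastur law among Gaussian matrices with arbitrary correlations.

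## 1 INTRODUCTION

A zeroth-order optimizer sees a matrix gradient $S\in\mathbb R^{m\times r}$, $m\ge r$, only through directional derivatives. AGOZO (Anonymous, 2026) takes $q$ such derivatives along Gaussian matrices, forms an estimate $\widehat S$, and moves along its polar factor $\operatorname{msign}(\widehat S)$. Under operator-norm smoothness with constant $L_*$, the certified decrease has the form

$$\text{efficiency}\times\frac qm\,\frac{\|S\|_F^2}{2L_*}.$$

For fixed $q$ and $r/m\to\beta\in(0,1)$, Lemma G.1 of that paper gives limiting efficiency $(1+\sqrt\beta)^{-2}$ for the raw estimate and $\kappa_q\mu_\beta^2$ for its polar factor. The amplitude factor $\kappa_q$ tends to one as $q$ grows. The other factor persists:

$$\mu_\beta=\int\sqrt x\,d\nu_\beta(x)<1,\qquad \mu_1=\frac8{3\pi},$$

where $\nu_\beta$ is the Marchenko–Pastur law with mean one and ratio $\beta$.

That analysis fixes the probes and compares the polar update with scalar rescalings of $\widehat S$. We let the probes and the update both vary. *Is $\mu_\beta^2$ a cost of Gaussian probes, or must every method pay it?*

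Our first result shows that the answer changes at $q\asymp m$. With fewer queries, the probes can be chosen so that a typical linear combination is almost a multiple of an isometry. With more queries, no probe space has a larger mean nuclear norm than the Marchenko–Pastur value, to leading order. The AGOZO direction is then optimal, including its constant.

Our second result shows that adaptivity overcomes this obstruction. Later probes can concentrate on directions in which the current update has not used its operator-norm allowance.

**Contributions.** (i) We prove an extremal inequality for correlated Gaussian matrices, with an explicit error and no assumption on the covariance (Section 3). (ii) We determine the optimal nonadaptive efficiency on both sides of $q\asymp m$ (Section 4). (iii) We determine the optimal adaptive efficiency and show that attaining it above the threshold takes unboundedly many rounds. Appendices A and B cover limitations and earlier work, and Appendices C–E contain the longer proofs.

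## 2 QUERY RULES

A *$k$-round rule* submits at most $q$ probes $P_i\in\mathbb R^{m\times r}$ in $k$ batches and receives $y_i=\langle S,P_i\rangle$. Each batch may depend on earlier answers and an independent random seed. The rule then outputs a matrix $U$. If the loss satisfies $f(B)\le f(0)+\langle S,B\rangle+\frac{L_*}2\|B\|_{\rm op}^2$, the step $-U$ decreases it in expectation by at least

$$\mathcal D(S)=\mathbb E\Big[\langle S,U\rangle-\frac{L_*}2\|U\|_{\rm op}^2\Big].$$

This is the certificate of the AGOZO paper, except that the rule must choose its own step length. By rescaling $U$, we take $L_*=1$.

Write $\operatorname{sr}(S)=\|S\|_F^2/\|S\|_{\rm op}^2$. The *efficiency* of a rule is the infimum below, and the optimal $k$-round efficiency is

$$\mathcal E_k=\sup_{k\text{-round rules}}\ \inf_{S\ne0,\ \operatorname{sr}(S)\ge\tau}\ \frac{2m\,\mathcal D(S)}{q\|S\|_F^2}.\tag{1}$$

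The choice $\tau=1$ allows every gradient. We write $\mathcal E_\infty$ when the number of rounds is unrestricted.

We use four rules. Two rely on the following observation. If $O$ is a known linear combination of the probes and $\|O\|_{\rm op}\le1$, then the rule can compute $U=\langle S,O\rangle O$, and

$$\mathcal D(S)\ge\tfrac12\mathbb E\langle S,O\rangle^2.\tag{2}$$

For a batch generated from independent standard Gaussian matrices $R_i$, with answer vector $y$, its *normalized estimate* is $Y=\|y\|_2^{-1}\sum_iy_iR_i$. We set $Y=R_1$ if $y=0$.

**Polar rule (one round).** Probe along $R_1,\dots,R_q$ and output $\mu_\beta\|y\|_2\,m^{-1/2}\operatorname{msign}(Y)$. This is the AGOZO direction, with a step length computed from the answers.

**Clifford rule (one round).** Choose integers with $bp\le q$, $bn\le r$ and $2^p\mid n$. There exist anticommuting symmetric orthogonal $n\times n$ matrices $J_1,\dots,J_p$, for example

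$$J_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I.$$

Draw independent Haar matrices $Q\in SO(m)$ and $Q'\in SO(r)$. Let $Q_j,Q_j'$ be their $j$th blocks of $n$ columns. Probe along $Q_jJ_aQ_j'^\top$ for $j\le b$ and $a\le p$, obtaining vectors $y_j\in\mathbb R^p$. Apply (2) to

$$O=\sum_{j:\,y_j\ne0}Q_j\Big(\sum_a\frac{y_{ja}}{\|y_j\|_2}J_a\Big)Q_j'^\top.$$

Each matrix in parentheses is orthogonal, so $\|O\|_{\rm op}\le1$.

**Rotation rule (two rounds).** Put $\varepsilon=(1-\mu_\beta)/10$, $\gamma=\mu_\beta+5\varepsilon^3$, $q_2=\lfloor\varepsilon^2q\rfloor$ and $q_1=q-q_2$. Use $q_1$ Gaussian probes to obtain $y$ and $O=\operatorname{msign}(Y)$. For $m\times m$ matrices define $\Omega(R)=(R-R^\top)/\sqrt{2m}$. Make $q_2$ further probes $\Omega(R_i')O$, with normalized estimate $Y'$, and output

$$U=\gamma\sqrt{\frac q{mq_1}}\,\|y\|_2\,e^{\varepsilon\Omega(Y')}O.$$

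**Filtered rule ($k$ rounds).** Set $d_0=1$ and

$$h_\ell=\tfrac1{25}d_{\ell-1}(1-\beta+\beta d_{\ell-1}),\qquad d_\ell=d_{\ell-1}-h_\ell,\qquad q_\ell=\Big\lfloor\frac{qh_\ell}{1-d_k}\Big\rfloor.$$

Start from $X_0=0$. In round $\ell$, put $A_\ell=(I-X_{\ell-1}X_{\ell-1}^\top)^{1/2}$ and $B_\ell=(I-X_{\ell-1}^\top X_{\ell-1})^{1/2}$. Make $q_\ell$ probes $A_\ell R_iB_\ell$, with normalized estimate $Y_\ell$, and set

$$X_\ell=X_{\ell-1}+\frac{A_\ell Y_\ell B_\ell}{\max\{5\sqrt m,\ 2\|Y_\ell\|_{\rm op}\}}.\tag{3}$$

For unit vectors $u,v$ and $c=u^\top X_{\ell-1}v$, both $\|A_\ell u\|_2^2$ and $\|B_\ell v\|_2^2$ are at most $1-c^2$. Hence $u^\top X_\ell v\le c+(1-c^2)/2\le1$, and every $X_\ell$ is a contraction. Apply (2) to $X_k$.

## 3 GEOMETRIC FOUNDATIONS

Two facts limit all rules. Efficiency is controlled by the nuclear norm of a projected Gaussian matrix (Section 3.1), and that norm obeys a Marchenko–Pastur bound (Section 3.2).

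### 3.1 From descent to the nuclear norm

Let $q\le mr$, and run a rule on a standard Gaussian $S$. By orthonormalizing its probes and padding its last batch, we may assume that it makes exactly $q$ orthonormal probes. Let $X$ be the projection of $S$ onto their span.

Successive Gaussian conditioning gives three properties. The answers are independent standard normals, so $\|X\|_F^2\sim\chi_q^2$. Given the past, each batch adds to $X$ a standard Gaussian matrix on the span of that batch. Given the final transcript, $S-X$ is standard Gaussian on the unqueried subspace.

**Proposition 3.1.** *Let $p_\tau$ be the probability that a standard Gaussian matrix has stable rank at least $\tau$. Every rule of efficiency $e\ge0$ satisfies*

$$\sqrt{p_\tau e}\le\Big(\frac{\mathbb E\|X\|_*^2}{qr}\Big)^{1/2}+\sqrt{\frac{1-p_\tau}q}.\tag{4}$$

*The first term on the right is at most one.*

*Proof.* Let $\mathcal C=\{\operatorname{sr}(S)\ge\tau\}$, and let $\mathcal F$ be the transcript, including the seed. Put $\theta=\mathbb P(\mathcal C\mid\mathcal F)$ and $N=\mathbb E[(S-X)\mathbf 1_{\mathcal C}\mid\mathcal F]$. The residual $S-X$ is conditionally centered with covariance at most the identity. Cauchy–Schwarz therefore gives $\|N\|_F^2\le\theta(1-\theta)$. By norm duality, the conditional expected gain on $\mathcal C$ is

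$$\langle\theta X+N,U\rangle-\frac\theta2\|U\|_{\rm op}^2\le\frac12\Big(\|X\|_*+\sqrt{r(1-\theta)}\Big)^2.$$

Since $\mathcal C$ is independent of $\|S\|_F$, the left side has expectation at least $e\,qr\,p_\tau/2$. Minkowski's inequality gives (4). The last assertion follows from $\|X\|_*^2\le r\|X\|_F^2$. □

### 3.2 The Marchenko–Pastur law is extremal

A centered Gaussian matrix is a finite sum $X=\sum_\alpha g_\alpha P_\alpha$ with independent real standard normals $g_\alpha$. We allow complex $P_\alpha$, which Appendix E needs. Define

$$v(X)=\sum_{\alpha,\alpha'}\big(\operatorname{Re}\operatorname{tr}P_\alpha^*P_{\alpha'}\big)^2=\tfrac12\operatorname{Var}\|X\|_F^2.$$

This is the squared Frobenius norm of the real covariance operator. In particular, $v(\mathcal LX)\le\|\mathcal L\|^4v(X)$ for every real-linear map $\mathcal L$.

**Theorem 3.2 (Extremal inequality).** *Let $X$ be any nonzero centered Gaussian $m\times r$ matrix, $m\ge r$, and put $\lambda=\mathbb E\|X\|_F^2/r$. Then*

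$$\mathbb E\operatorname{tr}\big[X^*X(I+X^*X)^{-1}\big]\le r\int\frac{\lambda x}{1+\lambda x}\,d\nu_{r/m}(x)+6v(X),\tag{5}$$

$$\mathbb E\|X\|_*\le r\sqrt\lambda\,\Big[\mu_{r/m}+1.1\Big(\frac{v(X)}{r\lambda^2}\Big)^{2/5}\Big].\tag{6}$$

Appendix C gives the proof. It tests the approximate Dyson equation of $X$ against one diagonal matrix. The arithmetic–geometric mean inequality then removes the unknown covariance from the main term, so the equation never has to be solved.

For a standard Gaussian on a $q$-dimensional subspace, $v(X)=q$ and $\lambda=q/r$. The error parameter in (6) is thus $r/q$, whatever the subspace.

## 4 MAIN THEORETICAL RESULTS

**Setting.** Limits are taken along sequences with

$$m\to\infty,\qquad r/m\to\beta\in(0,1],\qquad 1\le\tau\le r/5,\qquad q=o(m\tau).\tag{7}$$

The last condition places us inside the few-query range of Corollary 4.2 of the AGOZO paper. Some such condition is necessary: since $\mathcal D(S)\le\|S\|_*^2/2$, a gradient with $\lceil\tau\rceil$ equal nonzero singular values forces $\mathcal E_\infty\le m\lceil\tau\rceil/q$. A standard Gaussian matrix has stable rank at least $(1/4-o_{\mathbb P}(1))r$, so $p_\tau\to1$ under (7).

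### 4.1 Optimal efficiency

**Theorem 4.1.** *Under (7), $\mathcal E_\infty\to1$. Moreover:*

*(a) If $q/m\to0$, then $\mathcal E_1\to1$.*

*(b) If $q/m\to\infty$, then $\mathcal E_1\to\mu_\beta^2$, and the polar rule attains this limit.*

*(c) If $q/m\to\infty$, then for every fixed $k\ge2$,*

$$\mu_\beta^2<\liminf\mathcal E_k\le\limsup\mathcal E_k<1,\qquad \liminf\mathcal E_k\ge\frac k{k+25}.$$

*(d) If $\beta=1$, then $\mathcal E_1\to1$ if and only if $q/m\to0$.*

Table 1: Optimal asymptotic efficiency under (7).

| Budget | One round | Fixed $k\ge2$ rounds | Unrestricted |
|---|---|---|---|
| $q/m\to0$ | $1$ | $1$ | $1$ |
| $q/m\to\infty$ | $\mu_\beta^2$ | strictly between $\mu_\beta^2$ and $1$ | $1$ |

For square matrices above the threshold, $\mathcal E_\infty/\mathcal E_1\to9\pi^2/64\approx1.388$.

### 4.2 The bounds behind the theorem

**Proposition 4.2 (Finite-dimensional bounds).** *For $q\le mr$,*

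$$\sqrt{p_\tau\mathcal E_1}\le\mu_{r/m}+1.1(r/q)^{2/5}+2/\sqrt q.\tag{8}$$

*There is a universal $C$ such that, for $q<r$ and $1\le\tau\le r$,*

$$\mathcal E_1\ge1-C/\log(r/q).\tag{9}$$

**Proposition 4.3 (Attainment).** *Assume (7) and $q\to\infty$. The polar, rotation and filtered rules have efficiency at least $\mu_\beta^2-o(1)$, $\gamma^2-o(1)$ and $k/(k+25)-o(1)$, respectively.*

**Proposition 4.4 (Rigidity).** *Assume (7). Then $\limsup\mathcal E_k<1$ if $k$ is fixed and $q/m\to\infty$. The same holds for $k=1$ if $\beta=1$ and $\liminf q/m>0$.*

Appendix D proves the first two propositions, and Appendix E proves the third.

*Proof of Theorem 4.1.* Proposition 3.1 gives $\limsup\mathcal E_\infty\le1$, so (9) proves (a). Part (b) combines (8) with Proposition 4.3. Part (c) follows from Propositions 4.3 and 4.4 and monotonicity in $k$. Part (d) follows from (a) and Proposition 4.4 applied to subsequences. Finally, $\mathcal E_\infty\to1$ along subsequences with bounded $q$ by (a). Along subsequences with $q\to\infty$, use the filtered rule with arbitrarily large fixed $k$. □

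**Thin layers.** When $qr\le m$ and $\tau=1$, the value one is attained exactly. Probe along $q$ disjoint $r$-column blocks $P_i$ of a Haar orthogonal matrix and output $\sum_iy_iP_i$. Its operator norm is $\|y\|_2$, so $\mathcal D(S)=\frac12\mathbb E\|y\|_2^2=q\|S\|_F^2/(2m)$. This covers the shapes in the AGOZO experiments, where $q=4$ and $m\ge16r$. For comparison, $\kappa_4\mu_{1/16}^2\approx0.87$.

## 5 CONCLUSION

The Marchenko–Pastur factor in orthogonalized ZO descent can be removed by probe design when the queries are much fewer than the rows. When they are much more numerous, it is the optimal constant among all nonadaptive rules in the few-query range. Removing it there requires adaptivity over an unbounded number of rounds.

## REFERENCES

J. F. Adams, P. D. Lax, and R. S. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. Amer. Math. Soc.*, 16, 1965.

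S. Allen, C. Cherry, A. Eck, S. Becker, and D. McKenzie. Gradient-free optimization for matrix functions. arXiv:2609.03170, 2026.

Anonymous. AGOZO: Activation-guided orthogonalized zeroth-order optimization for LLM fine-tuning. Under review at ICLR 2027, 2026.

A. S. Bandeira and M. T. Boedihardjo. The spectral norm of Gaussian matrices with correlated entries. arXiv:2104.02662, 2021.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

A. S. Bandeira, C. Kennedy, and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Math. Program.*, 160, 2016.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

T. Brailovskaya and R. van Handel. Extremal random matrices with independent entries and matrix superconcentration inequalities. arXiv:2401.06284, 2024.

J. Chen and Z. Ma. Accelerating zeroth-order spectral optimization with partial orthogonalization from power iteration. arXiv:2605.09034, 2026.

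U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 162, 2005.

Y. Lang, C. Wang, Y. Zhang, M. Hong, Z. Zhang, W. Yin, and S. Liu. Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155, 2026.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44, 2015.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sbornik*, 1, 1967.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

J. A. Tropp. Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.*, 44, 2018.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

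P. Xie. Derivative-free structured updates for Muon. arXiv:2609.17759, 2026.

## A LIMITATIONS AND FUTURE WORK

**Optimization model.** The results concern one step, one block and exact directional derivatives. Rules have no side information, such as momentum, beyond the stable-rank bound. We report no training experiments, and the regime $q\gg m$ is far above the budgets in the AGOZO experiments.

**Undetermined values.** We do not determine the one-round efficiency when $q/m$ has a positive finite limit, or the exact $k$-round efficiency for $k\ge2$ above the threshold. The two-round improvement that we prove is strict but numerically small. The converse in Theorem 4.1(d) is proved only for $\beta=1$.

## B RELATED WORK

**Orthogonalized ZO.** ZO-Muon (Lang et al., 2026) and AGOZO orthogonalize Gaussian estimates in a subspace. We take from AGOZO the certificate, the representation (12), and the monotone alignment curve. Its sharp constant is for fixed $q$ and $\beta<1$, and its upper bounds concern its own estimator and rescalings of it. Chen and Ma (2026) use partial orthogonalization, and Xie (2026) uses structured probes. Allen et al. (2026) recover low-rank gradients at budgets of order $m$ times the rank, and suggest studying adaptive sampling. Our impossibility results allow arbitrary probes and arbitrary post-processing within a step.

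**Correlated Gaussian matrices.** The derivation of a Dyson equation by Gaussian integration by parts follows Haagerup and Thorbjørnsen (2005). Controlling crossing terms is an idea of Tropp (2018), developed through covariance bounds by Bandeira and Boedihardjo (2021) and Bandeira et al. (2023). The 2021 paper already finds a transition in operator-norm bounds when a subspace's dimension passes the matrix size. The 2023 paper compares each Gaussian matrix with its own free model. Theorem 3.2 instead bounds all covariances by one law. Brailovskaya and van Handel (2024) prove a different extremum principle, for moments of matrices with independent entries. The constant $\mu_1^2$ also arises from Gaussian polar rounding in Bandeira et al. (2016).

**Constructions.** The matrices $J_a$ come from classical Hurwitz–Radon theory. Lemma E.2 is an approximate form of the dimension-halving recursion in that theory; see Adams et al. (1965) for complex Radon–Hurwitz numbers. The filtered rule borrows from Dikin-ellipsoid steps and the constrained Gaussian walk of Lovett and Meka (2015). Identity (13) is a rotational Stein identity of the kind used for matrix Fisher distributions.

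## C PROOF OF THEOREM 3.2

In this appendix $\beta=r/m$.

**An approximate Dyson equation.** Write

$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}=\sum_\alpha g_\alpha H_\alpha,\qquad G=(I-\mathrm iH)^{-1},\qquad D=\mathbb EG.$$

Then $\|G\|_{\rm op}\le1$. Since $H$ and $-H$ have the same law, $D=\mathbb E(I+H^2)^{-1}$, which is block diagonal. After multiplying $X$ by fixed unitaries on both sides, we may assume

$$D=\operatorname{diag}(a_1,\dots,a_m,b_1,\dots,b_r),\qquad 0<a_i,b_j\le1.$$

We have $G-I=\mathrm iHG$ and $\partial_\alpha G=\mathrm iGH_\alpha G$. Gaussian integration by parts gives $I-D=\sum_\alpha\mathbb E[H_\alpha GH_\alpha G]$.

For smooth Lipschitz functions, the Gaussian covariance identity reads

$$\mathbb E\phi\psi-\mathbb E\phi\,\mathbb E\psi=\int_0^1\sum_\alpha\mathbb E\big[\partial_\alpha\phi(g)\,\partial_\alpha\psi(g^t)\big]dt,\qquad g^t=tg+\sqrt{1-t^2}\,g',$$

where $g'$ is an independent copy of $g$. Apply it to the entries of the two factors $G$, writing $G_t=G(g^t)$. For every fixed matrix $C$,

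$$\operatorname{tr}C(I-D)-\sum_\alpha\operatorname{tr}(CH_\alpha DH_\alpha D)=-\int_0^1\mathbb E\sum_{\alpha,\alpha'}\operatorname{tr}(H_\alpha GH_{\alpha'}GH_\alpha G_tH_{\alpha'}G_tC)\,dt.$$

Let $\mathsf T=\sum_\alpha H_\alpha\otimes H_\alpha$, and let $\mathsf F$ exchange the tensor factors, so that $\operatorname{tr}[\mathsf F(A\otimes B)]=\operatorname{tr}AB$. The double sum equals $\operatorname{tr}[\mathsf F\,\mathsf T(G\otimes G_t)\mathsf T(G\otimes G_tC)]$. Its modulus is at most $\|\mathsf T\|_F^2\|C\|_{\rm op}$, and $\|\mathsf T\|_F^2=\sum_{\alpha,\alpha'}(\operatorname{tr}H_\alpha H_{\alpha'})^2=4v(X)$. Thus

$$\Big|\operatorname{tr}C(I-D)-\sum_\alpha\operatorname{tr}(CH_\alpha DH_\alpha D)\Big|\le4v(X)\|C\|_{\rm op}.\tag{10}$$

**The test matrix.** Let $rw$ be the left side of (5), so that $\sum_i(1-a_i)=\sum_j(1-b_j)=rw$. Let $w_*\in(0,1)$ be the integral in (5). The Marchenko–Pastur equation is

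$$w_*=\lambda ab,\qquad\text{where } a=1-\beta w_*,\quad b=1-w_*.\tag{11}$$

Choose $C$ diagonal, with entries $\frac32-a_i/a$ and $\frac32-b_j/b$. Since $b\le a\le1$, we have $\|C\|_{\rm op}\le3/(2b)$. The inequality $xy(3-x-y)\le1$ for $x,y\ge0$ gives

$$\sum_\alpha\operatorname{tr}(CH_\alpha DH_\alpha D)=\sum_{i,j}a_ib_j\Big(3-\frac{a_i}a-\frac{b_j}b\Big)\mathbb E|X_{ij}|^2\le ab\lambda r=rw_*.$$

Concavity of $x(1-x)$ gives

$$\operatorname{tr}C(I-D)\ge rw\Big(3-\frac{1-\beta w}a-\frac{1-w}b\Big).$$

Suppose $w>w_*$, since otherwise (5) holds. The last bracket is then at least $1+(w-w_*)/b$. Substituting in (10) and multiplying by $b/r$ yields

$$(w-w_*)(b+w)\le6v(X)/r.$$

Since $b+w\ge1$, this proves (5).

**Integration.** By homogeneity assume $\lambda=1$, and put $\delta=v(X)/r$. Let $w(t)$ and $w_*(t)$ be the preceding quantities for $X/t$. By (5), $w(t)-w_*(t)\le6\delta t^{-4}$. By (11), $(1-w_*(t))^2\le t^2$, so also $w(t)-w_*(t)\le t$. Using $\sigma=\frac2\pi\int_0^\infty\sigma^2(\sigma^2+t^2)^{-1}dt$, we obtain

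$$\frac{\mathbb E\|X\|_*}r-\mu_\beta\le\frac2\pi\int_0^\infty\min\{t,6\delta t^{-4}\}\,dt=\frac5{3\pi}(6\delta)^{2/5}\le1.1\,\delta^{2/5}.\qquad\square$$

## D PROOFS OF PROPOSITIONS 4.2 AND 4.3

All four rules are homogeneous in $S$, so we analyze them with $\|S\|_F=1$. We write $|X|=(X^\top X)^{1/2}$ and use three standard facts.

**(F1)** For a standard Gaussian $m\times r$ matrix $Z$, $\mathbb P(\|Z\|_{\rm op}>\sqrt m+\sqrt r+t)\le e^{-t^2/2}$ (Vershynin, 2012). The empirical spectrum of $Z^\top Z/m$ converges to $\nu_\beta$, which has no atom at zero (Marchenko & Pastur, 1967). Consequently $c_m:=\mathbb E\|Z\|_*/r=(\mu_\beta+o(1))\sqrt m$.

**(F2)** An $L$-Lipschitz function on $SO(n)$, for the Frobenius distance, has Haar variance at most $C_0L^2/n$ with $C_0$ universal (Meckes, 2019, Chapter 5). For two independent Haar matrices, the variance is at most the sum of the two expected conditional variances. If $m,r\ge3$, then $Q^\top SQ'$ is centered with covariance $I/(mr)$.

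**(F3)** For $P,P'\succeq0$, $\|P^{1/2}-P'^{1/2}\|_{\rm op}\le\|P-P'\|_{\rm op}^{1/2}$ (Bhatia, 1997, Chapter X).

### D.1 Finite-dimensional bounds

Given the seed of a one-round rule, $X$ in (4) is standard Gaussian on a fixed $q$-dimensional subspace. The nuclear norm is $\sqrt r$-Lipschitz, so its conditional variance is at most $r$ by the Gaussian Poincaré inequality. Combining this with (6) and (4) proves (8).

For (9), we may assume that $r/q$ exceeds a large constant, because $\mathcal E_1\ge0$. Put $p_0=\lfloor\frac12\log_2(r/q)\rfloor$ and run the Clifford rule with

$$b=\lceil q/p_0\rceil,\qquad p=\lfloor q/b\rfloor\le p_0,\qquad n=2^p\lfloor r/(b2^p)\rfloor.$$

Since $b\le q$, we have $bn/r\ge1-b2^p/r\ge1-\sqrt{q/r}$. Also $\langle S,O\rangle=\sum_j\|y_j\|_2$ and $\mathbb E\|y_j\|_2^2=pn/(mr)$.

If $b=1$, then $p=q$ and (2) gives efficiency at least $n/r$, which suffices. Otherwise $b\le2q/p_0$. The function

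$$\|y_j\|_2=\max_{\|\theta\|_2=1}\Big\langle S,\ Q_j\Big(\sum_a\theta_aJ_a\Big)Q_j'^\top\Big\rangle$$

is $\|SQ_j'\|_F$-Lipschitz in $Q$ and $\|Q_j^\top S\|_F$-Lipschitz in $Q'$. These constants have mean squares $n/r$ and $n/m$. By (F2), the variance is at most $2C_0n/(mr)$, so $(\mathbb E\|y_j\|_2)^2\ge(p-2C_0)n/(mr)$. By (2), Jensen's inequality and $bp\ge q-b$, the efficiency is at least

$$\frac{b(p-2C_0)}q\cdot\frac{bn}r\ge\Big(1-\frac{2+4C_0}{p_0}\Big)\Big(1-\sqrt{q/r}\Big).$$

This proves (9). □

### D.2 The polar rule

For the rest of this appendix, fix any sequence of admissible unit gradients. Since the sequence is arbitrary, the resulting bounds hold for the infimum in (1). By (7), $\sqrt q\,\|S\|_{\rm op}=o(\sqrt m)$.

Suppose a batch of size $q'$ has answers $y_i=\langle V,R_i\rangle$, and put $\bar V=V/\|V\|_F$. Splitting each $R_i$ along $\bar V$ and its orthogonal complement gives

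$$Y=\Xi+\sqrt T\,\bar V=Z+(\sqrt T-g)\bar V,\qquad \langle V,Y\rangle=\|y\|_2=\|V\|_F\sqrt T.\tag{12}$$

Here $T\sim\chi^2_{q'}$, the standard Gaussian $\Xi$ on $\bar V^\perp$, and an auxiliary $g\sim N(0,1)$ are independent. Thus $Z=\Xi+g\bar V$ is standard Gaussian. If $V=0$, the formula holds with $\bar V=0$.

**Lemma D.1 (Polar stability).** *Let $M$ be random, possibly dependent on $Z$, with $\|M\|_{\rm op}=o_{\mathbb P}(\sqrt m)$. Put $O=\operatorname{msign}(Z+M)$ and $O_0=\operatorname{msign}(Z)$. For deterministic $N$ with $r$ rows and $\|N\|_F=1$, we have $\mathbb E\|(O-O_0)N\|_F^2\to0$.*

*Proof.* The matrix $(O-O_0)|Z|=M+O(|Z|-|Z+M|)$ has operator norm $o_{\mathbb P}(\sqrt m)$ by (F1) and (F3). Let $\Pi$ be the spectral projection of $|Z|$ on $[0,\eta\sqrt m]$. Then

$$\|(O-O_0)N\|_F\le o_{\mathbb P}(1)/\eta+2\|\Pi N\|_F.$$

By orthogonal invariance, $\mathbb E\|\Pi N\|_F^2=\mathbb E\operatorname{rank}\Pi/r\to\nu_\beta([0,\eta^2])$. The left side of the display is at most two, so letting $\eta\downarrow0$ proves the claim. □

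**Lemma D.2 (Alignment with a growing budget).** *For $q\to\infty$ Gaussian probes and $O=\operatorname{msign}(Y)$,*

$$\mathbb E\big[\sqrt{T/q}\,\langle S,O\rangle\big]\ge(\mu_\beta-o(1))\sqrt{q/m}.$$

*Proof.* First let $M$ be deterministic, $X=Z+M$ and $O_M=\operatorname{msign}(X)$. For skew-symmetric $L$, invariance gives $\mathbb EO_{e^{tL}M}=e^{tL}\mathbb EO_M$. Differentiating the Gaussian density at $t=0$ yields $L\,\mathbb EO_M=\mathbb E[\langle X,LM\rangle O_M]$. Multiply by $L$ and sum over $L=e_ie_j^\top-e_je_i^\top$, $i<j$. Since $\sum L^2=-(m-1)I$ and $X^\top O_M=|X|$,

$$(m-1)\,\mathbb EO_M=\mathbb E\big[M|X|-XM^\top O_M\big].\tag{13}$$

Take $M=uS$ with $u>0$ and $u\|S\|_{\rm op}=o(\sqrt m)$. With $\Phi(u)=\mathbb E\langle S,O_{uS}\rangle$, identity (13) gives

$$(m-1)\Phi(u)/u=\mathbb E\langle S,S|X|\rangle-\mathbb E\langle SX^\top S,O_M\rangle.$$

Since $\mathbb E|Z|=c_mI$, the first term is $c_m+o(\sqrt m)$ by (F3).

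In the second term, replacing $X$ by $Z$ costs at most $\|M\|_{\rm op}$. Replacing $O_M$ by $O_0$ then costs $o(\sqrt r)$, by Cauchy–Schwarz, the identity $\mathbb E\|SZ^\top S\|_F^2=1$, and Lemma D.1 with $N=I/\sqrt r$. The Haar isometry $O_0$ is independent of $|Z|$, so what remains is $c_m\mathbb E\operatorname{tr}[(O_0S^\top)^2]=c_m/m$. Hence

$$\Phi(u)=(\mu_\beta+o(1))\,u/\sqrt m.\tag{14}$$

To pass to (12), put $\psi(s)=\mathbb E\langle S,\operatorname{msign}(\Xi+sS)\rangle$. This function is odd by symmetry. It is nondecreasing because the polar factor is a subgradient of the nuclear norm. With $\varphi$ the standard normal density,

$$\Phi(u)=\mathbb E\psi(u+g)=\int_0^\infty\psi(x)(1-e^{-2xu})\varphi(x-u)\,dx.$$

For $x\ge s\ge1$, we have $\varphi(x-s+\sqrt s)\le e^{-s/2}\varphi(x-s)$ and $1-e^{-2xs}\ge\frac12$. Splitting the integral at $s$ therefore gives

$$\Phi(s-\sqrt s)\le\psi(s)+2e^{-s/2}\Phi(s).$$

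Take $s=\sqrt q-q^{1/4}$. By (14), $\psi(s)\ge(\mu_\beta-o(1))\sqrt{q/m}$. The expectation in the lemma equals $\mathbb E[\sqrt{T/q}\,\psi(\sqrt T)]$. Its integrand is nonnegative and nondecreasing in $T$, and $\mathbb P(\sqrt T\ge s)\to1$. □

For the polar rule, Lemma D.2 gives $\mathbb E\langle S,U\rangle\ge(\mu_\beta^2-o(1))q/m$, while $\mathbb E\|U\|_{\rm op}^2=\mu_\beta^2q/m$. Its efficiency is at least $\mu_\beta^2-o(1)$.

### D.3 The rotation rule

The second-round answers are $\langle K,R_i'\rangle/\sqrt{2m}$, where $K=SO^\top-OS^\top$. We have

$$\|K\|_{\rm op}\le2\|S\|_{\rm op},\qquad \|K\|_F^2=2-2\operatorname{tr}[(OS^\top)^2].$$

By (12) and Lemma D.1 with $N=S^\top$, replacing $O$ by $O_0$ changes this trace by $o_{\mathbb P}(1)$. The function $Q\mapsto\operatorname{tr}[(QO_0S^\top)^2]$ is 2-Lipschitz with Haar mean $1/m$. Invariance of $O_0$ and (F2) now give $\|K\|_F^2\to2$ in probability.

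Applying (12) to the second round gives

$$\Omega(Y')=\Omega_0+N,\qquad N=\sqrt{2/m}\,(\sqrt{T'}-g')\bar K,$$

where $\Omega_0=\Omega(Z')$ is independent of the first round. In probability,

$$\|N\|_{\rm op}\to0,\qquad \sqrt{m/q}\,\|N\|_F\to\sqrt2\,\varepsilon,\qquad \sqrt{m/q}\,\langle S,NO\rangle=\tfrac12\sqrt{m/q}\,\langle K,N\rangle\to\varepsilon.$$

Duhamel's formula states that

$$e^{\varepsilon(\Omega_0+N)}-e^{\varepsilon\Omega_0}=\varepsilon\int_0^1e^{s\varepsilon(\Omega_0+N)}Ne^{(1-s)\varepsilon\Omega_0}ds.$$

All these exponentials are orthogonal. It follows that $e^{\varepsilon\Omega(Y')}=e^{\varepsilon\Omega_0}+\varepsilon N+E$, with

$$\|E\|_F\le\varepsilon\|N\|_F\min\{2,\ \varepsilon(\|\Omega_0\|_{\rm op}+\|N\|_{\rm op})\}.$$

By (F1), the minimum is at most $3\varepsilon$ with probability tending to one. Conjugation invariance gives $\mathbb Ee^{\varepsilon\Omega_0}=cI$. Since $\cos x\ge1-x^2/2$ and $\mathbb E\|\Omega_0\|_F^2\le m$, we have $c\ge1-\varepsilon^2/2\ge\sqrt{1-\varepsilon^2}$.

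Let $\xi=\|y\|_2/\sqrt{q_1}$, which tends to one in probability. The variables $\xi\sqrt{m/q}\,\|N\|_F$ are bounded in $L^2$, so the estimates for the terms $\varepsilon N$ and $E$ pass to expectations. Lemma D.2, with budget $q_1$, handles the term $e^{\varepsilon\Omega_0}$. We obtain

$$\liminf\sqrt{m/q}\ \mathbb E\big[\xi\langle S,e^{\varepsilon\Omega(Y')}O\rangle\big]\ge\mu_\beta(1-\varepsilon^2)+\varepsilon^2-5\varepsilon^3=\gamma.$$

Since $\mathbb E\|U\|_{\rm op}^2=\gamma^2q/m$, the efficiency is at least $\gamma^2-o(1)$.

### D.4 The filtered rule

Conditional on the past, (12) applies in round $\ell$ with $V=S_\ell:=A_\ell SB_\ell$. The resulting matrices $Z_1,\dots,Z_k$ are independent standard Gaussians. Define $X_\ell^0,A_\ell^0,B_\ell^0$ by running (3) with $Z_\ell$ in place of $Y_\ell$. The law of $X_\ell^0$ is invariant under left and right rotations. We prove by induction that, in probability,

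$$\|X_\ell^0\|_F^2/r\to1-d_\ell,\qquad \|X_\ell-X_\ell^0\|_{\rm op}\to0.\tag{15}$$

Both statements hold at $\ell=0$. The hypothesis at $\ell-1$ gives

$$\frac{\|A_\ell^0\|_F^2\|B_\ell^0\|_F^2}{mr}\to(1-\beta+\beta d_{\ell-1})d_{\ell-1}=25h_\ell.\tag{16}$$

By (F1), the denominator in the reference recursion is $5\sqrt m$ with probability tending to one. Conditional on the past, $\|A_\ell^0Z_\ell B_\ell^0\|_F^2$ has mean $\|A_\ell^0\|_F^2\|B_\ell^0\|_F^2$ and variance at most $2mr$. The cross term $\langle X_{\ell-1}^0,A_\ell^0Z_\ell B_\ell^0\rangle$ is centered with variance at most $r$. This proves the first part of (15).

For fixed contractions $A$ and $B$, the function $\|AQ^\top SQ'B\|_F$ is 1-Lipschitz in each rotation and has mean square $\|A\|_F^2\|B\|_F^2/(mr)$. Invariance, (F2) and (16) give $\|A_\ell^0SB_\ell^0\|_F\to5\sqrt{h_\ell}$.

By the induction hypothesis and (F3), $A_\ell-A_\ell^0$ and $B_\ell-B_\ell^0$ tend to zero in operator norm. Hence $\|S_\ell\|_F\to5\sqrt{h_\ell}>0$. As $\|S_\ell\|_{\rm op}\le\|S\|_{\rm op}$, formula (12) yields

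$$\|Y_\ell-Z_\ell\|_{\rm op}=O_{\mathbb P}(\sqrt q\,\|S\|_{\rm op})=o_{\mathbb P}(\sqrt m).$$

The denominator in the actual recursion is therefore also $5\sqrt m$ with probability tending to one, and the second part of (15) follows.

When all denominators equal $5\sqrt m$,

$$\langle S,X_k\rangle=\sum_\ell\frac{\|S_\ell\|_F\sqrt{T_\ell}}{5\sqrt m}=(1+o_{\mathbb P}(1))\sum_\ell\sqrt{\frac{h_\ell q_\ell}m}=(1+o_{\mathbb P}(1))\sqrt{\frac{(1-d_k)q}m}.$$

By (2) and Fatou's lemma, the efficiency is at least $1-d_k-o(1)$. Finally, $h_\ell\ge d_{\ell-1}^2/25$ implies $1/d_\ell\ge1/d_{\ell-1}+1/25$, so $1-d_k\ge k/(k+25)$. This completes the proof of Proposition 4.3. □

## E PROOF OF PROPOSITION 4.4

For a matrix with $r$ columns and at least $r$ rows, let $\operatorname{dist}(X)$ be its Frobenius distance to the matrices with orthonormal columns. Thus

$$\operatorname{dist}(X)^2=\sum_{j\le r}(\sigma_j(X)-1)^2=\|X\|_F^2-2\|X\|_*+r.$$

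Call a sequence of random matrices *flat* if $\mathbb E\operatorname{dist}(X)^2=o(r)$.

Suppose that $q\to\infty$ and $\mathcal E_k\to1$ along a subsequence. By (4), there are rules with $\mathbb E\|X\|_*^2/(qr)\to1$. Fixing a favorable seed, we may take them to be deterministic. Rescale $X$ by $\sqrt{r/q}$, and put $\zeta=\|X\|_F/\sqrt r$. Then $\mathbb E\zeta^2=1$, $\mathbb E\zeta\to1$ and $\|X\|_*/r\le\zeta$. Therefore

$$\mathbb E(\zeta-\|X\|_*/r)^2\le\mathbb E\zeta^2-\mathbb E\|X\|_*^2/r^2\to0.$$

It follows that $\mathbb E\|X\|_*/r\to1$, so $X$ is flat. We rule this out in both cases of the proposition.

### E.1 A fixed number of rounds

**Lemma E.1.** *Let $r/m\to\beta>0$, let $M$ be deterministic, and let $\Xi$ be a real centered Gaussian matrix with $v(\Xi)=o(r)$. If $M+\Xi$ is flat, then $\mathbb E\|\Xi\|_F^2=o(r)$.*

*Proof.* By symmetry, $M-\Xi$ is also flat. For any matrix $W$ of this shape,

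$$\|W^\top W-I\|_*\le\operatorname{dist}(W)\big(\operatorname{dist}(W)+2\sqrt r\big).$$

Averaging over $W=M\pm\Xi$ gives $\mathbb E\|\Xi^\top\Xi+M^\top M-I\|_*=o(r)$. With $K=\mathbb E\,\Xi^\top\Xi$, Jensen's inequality and the triangle inequality imply

$$\|K+M^\top M-I\|_*=o(r),\qquad \mathbb E\|\Xi^\top\Xi-K\|_*=o(r).\tag{17}$$

Suppose $\operatorname{tr}K\ge3\eta r$ along a subsequence, for some $\eta>0$. Let the $r'$ columns of $V$ be an orthonormal eigenbasis for the eigenvalues of $K$ that are at least $\eta$. By (17),

$$2\eta r\le\operatorname{tr}(V^\top KV)\le r'+o(r),$$

so eventually $r'\ge\eta r$.

The Gaussian matrix $Y=\Xi V(V^\top KV)^{-1/2}$ satisfies $\mathbb E\|Y\|_F^2=r'$ and $v(Y)\le\eta^{-2}v(\Xi)=o(r')$. By (17), $\mathbb E\|Y^\top Y-I\|_*=o(r')$. Since $|\sigma-1|\le|\sigma^2-1|$, this gives $\mathbb E\|Y\|_*/r'\to1$.

But (6) gives $\mathbb E\|Y\|_*/r'\le\mu_{r'/m}+o(1)$. The function $b\mapsto\mu_b$ is continuous and below one on $(0,1]$, and $r'/m$ is bounded away from zero. This is a contradiction. □

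Taking sequences of counterexamples gives an equivalent uniform statement. For every $\eta>0$ there is $c>0$ such that, for all large $m$, the bounds $v(\Xi)\le cr$ and $\mathbb E\operatorname{dist}(M+\Xi)^2\le cr$ imply $\mathbb E\|\Xi\|_F^2\le\eta r$.

Now suppose $q/m\to\infty$. Write $X=X^{(k)}$, where $X^{(0)}=0$ and $X^{(\ell)}=X^{(\ell-1)}+\Xi_\ell$ includes the first $\ell$ batches. Given the past, $\Xi_\ell$ is centered Gaussian with $v(\Xi_\ell)\le r^2/q=o(r)$ and mean squared norm at most $r$. The uniform statement and Markov's inequality give, for large $m$,

$$\mathbb E\|\Xi_\ell\|_F^2\le\eta r+c^{-1}\mathbb E\operatorname{dist}(X^{(\ell)})^2.$$

If $X^{(\ell)}$ is flat, then $\mathbb E\|\Xi_\ell\|_F^2=o(r)$, so $X^{(\ell-1)}$ is flat. After $k$ steps the zero matrix would be flat, which is false.

### E.2 The square threshold

**Lemma E.2.** *If a sequence of centered Gaussian complex $n\times n$ matrices is flat and $n\to\infty$, then $v(X)/n\to\infty$.*

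*Proof.* We show that a flat sequence with $\limsup v(X)/n\le\delta<\infty$ produces another with $\delta/2$ in place of $\delta$. Write $A\approx B$ when $\mathbb E\|A-B\|_F^2=o(n)$.

Take independent copies $X,X_1,X_2$, with nearest unitaries $O,O_1,O_2$. The matrix $(X+X_1)/\sqrt2$ has the law of $X$, so $O+O_1\approx\sqrt2\,O'$ for a random unitary $O'$. Both sides are bounded in operator norm. Multiplying each by its adjoint gives $O_1^*O+O^*O_1\approx0$. The other two pairs satisfy the same relation.

Fix values of $X_1,X_2$ for which the conditional mean of the sum of the three squared errors is $o(n)$. Multiply all matrices on the left by the now deterministic $O_1^*$. Then

$$O\approx-O^*,\qquad O_2\approx-O_2^*,\qquad O_2^*O+O^*O_2\approx0.$$

The distance from $e^{\mathrm i\theta}$ to $\{\pm\mathrm i\}$ is at most $2|\cos\theta|$. After a fixed unitary conjugation, we therefore have $O_2\approx\mathrm iJ$, where $J=\operatorname{diag}(I_{n_1},-I_{n_2})$. The first and third relations give $X\approx-X^*$ and $JX+XJ\approx0$. In the block decomposition defined by $J$,

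$$X\approx\widetilde X=\begin{pmatrix}0&Y\\-Y^*&0\end{pmatrix},\qquad Y=\frac{X_{12}-X_{21}^*}2.$$

The sequence $\widetilde X$ is flat, and

$$\operatorname{dist}(\widetilde X)^2=|n_1-n_2|+2\sum_{j\le\min(n_1,n_2)}(\sigma_j(Y)-1)^2.$$

Hence $n_1,n_2=n/2+o(n)$, and padding $Y$ with zeros gives a flat square sequence of size $n/2+o(n)$. The real-linear map $X\mapsto Y$ has norm at most $1/\sqrt2$, so $v(Y)\le v(X)/4$. This proves the halving claim.

If the lemma failed, passing to a subsequence and halving finitely many times would give flat sequences with arbitrarily small $\delta$. A flat sequence has $\mathbb E\|X\|_F^2/n\to1$ and $\mathbb E\|X\|_*/n\to1$. Then (6) requires $1\le8/(3\pi)+1.1\,\delta^{2/5}$, which is false for small $\delta$. □

Finally, suppose $k=1$, $\beta=1$ and $\liminf q/m>0$. The flat matrix $X$ obtained at the start of this appendix is Gaussian with $v(X)=r^2/q=O(m)$. Adding $m-r=o(m)$ zero columns preserves flatness and $v(X)$, contradicting Lemma E.2. This completes the proof of Proposition 4.4. □
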